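# ONLINE LEARNING WITH A SHARED IMPROVING PROXY: EXACT REGRET AND THE ORDER OF EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-fidelity bandits with improving proxies have been studied with a separate evaluator for each arm, yet a learned judge usually serves all candidates. We ask whether sharing the evaluator helps, and in which order the arms should be shown to it. For Gaussian rewards and budget $\Lambda$, we determine the optimal cost-weighted regret up to $o(\log\Lambda)$ under two kinds of mismatch certificate. If accumulated mismatch is bounded by a concave function of the query counts, the optimum is the value of a scheduling problem. Each suboptimal arm receives one uninterrupted visit at one fidelity, and under a common clock the evaluator sees its arms worst first. If the mismatch of each response is bounded, the optimum is the static regret constant integrated along the learning curve in logarithmic time. Sharing has opposite effects in the two cases. With $K$ arms and mismatch decaying as $t^{-r}$, an improvement cost of $M$ queries per arm becomes of order $K^{(1-r)/r}M$ in the first case and of order $\log M$ in the second.

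## 1 INTRODUCTION

A cheap evaluator that improves with use can take over some of the work of an expensive trusted one. Anonymous (2027) model this as a two-fidelity bandit with a *mismatch certificate*: the first $n$ cheap responses about an arm have total bias at most $U(n)$. Their evaluator is arm-local. Querying one arm has no effect on any other, and jointly evolving proxies are left open.

Consider instead one LLM judge that scores every candidate and is refined after every query. It receives more training than any private copy would, so one expects sharing to help. A new decision also appears, because candidates evaluated late meet a different judge from those evaluated early. *What is sharing worth, and which arm should go first?*

The answer depends on what is certified. A certificate on accumulated error does not say where the error falls. Each query enlarges the allowance, and a judge that has been accurate so far may spend all of it on disguising the best arm. Every arm examined therefore makes the next one harder to dismiss. A certificate on each response leaves no allowance to save. In that case the learner can train the judge on the apparent best arm and postpone part of its exploration until the judge is better.

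Classical instance-optimal regret is described by the number of samples that each arm needs. In both cases above, the time at which a sample is taken also enters the leading constant.

**Contributions.**

1. **A model for shared evaluators.** We formulate cumulative, pooled and pointwise certificates. The cumulative form permits any concave, monotone coupling between arms (Section 3).
2. **An optimal policy.** Scheduled Verification attains an explicit regret value, up to $O(\log^{3/4}\Lambda)$, under every cumulative or pointwise certificate (Sections 4 and 5).
3. **Matching lower bounds.** No efficient policy improves these values by more than $o(\log\Lambda)$. The main step shows that interleaving arms never helps under a cumulative certificate. For the pooled certificate, we determine the worst-case regret within a factor that tends to one as $K$ grows (Section 5).
4. **The value of sharing.** Sharing can remove almost all the benefit of a proxy, or make a useless proxy as good as an exact one. Round-robin use of a shared proxy can lose a factor of the order of the cost ratio (Section 6).

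## 2 RELATED WORK

**Multi-fidelity and improving proxies.** Kandasamy et al. (2016), Wang et al. (2023) and Poiani et al. (2024) study fixed bias bounds. The closest work is Anonymous (2027); see also Lu et al. (2026). It proposes the TACC policy for arm-local improvement and proves lower bounds, which TACC matches within a factor of 176 on one two-instance family. We take its regret criterion and its notion of a certificate, and we build on its use of a proxy that masks a change in the target.

**Instance-optimal exploration.** Our change of measure follows Lai & Robbins (1985). Graves & Lai (1997) describe optimal exploration in structured problems by an allocation vector, which a schedule replaces here. The pattern of estimating, verifying and falling back on a safe policy comes from Lattimore & Szepesvári (2017). Jin et al. (2021) use regret-free samples of the leader to estimate its mean. A worst-first rule also arises, for a different reason, when a fixed budget of free exploration is allocated (Hou et al., 2026).

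**Cumulative error guarantees.** Online learners typically come with bounds on total error or on bias within groups (Foster & Rakhlin, 2020; Angelopoulos et al., 2025), which motivates the form of our certificates. Corrupted bandits (Lykouris et al., 2018; Gupta et al., 2019) have a single total error budget and no trusted source. When lies are limited to a fraction of every prefix, comparison problems can require exponentially many questions (Borgstrom & Kosaraju, 1993; Pelc, 2002). Section 6.2 has a statistical counterpart of that effect. Our schedules resemble those for deteriorating jobs (Browne & Yechiali, 1990), and our linearization argument is a standard device in reverse convex programming (Hillestad & Jacobsen, 1980).

## 3 PROBLEM SETUP

There are $K\ge2$ arms with target means $\mu\in(0,1)^K$ and a unique best arm $k^\star$ of mean $\mu^\star$. Write $\Delta_k=\mu^\star-\mu_k$, and let $\Delta_{\min}$ be the least positive gap. A low-fidelity query costs $1$ and a high-fidelity query costs $\kappa>1$.

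A policy knows the budget $\Lambda$, may randomize, and runs until it selects a query that it cannot afford. Put $\ell=\log\Lambda$. If arm $k$ receives $N_k$ low-fidelity and $H_k$ high-fidelity queries, the regret is
$$R=\sum_k\Delta_k(N_k+\kappa H_k).$$

A high-fidelity query of arm $k$ has mean $\mu_k$. The *clock* $t$ counts low-fidelity queries over all arms. The $t$-th such query goes to an arm $a_t$ and has mean $\mu_{a_t}+e_t$. An *evaluator* is a rule that determines the mismatch $e_t$ from $a_t$ and the past queries and observations. Every observation carries fresh $\mathcal N(0,1)$ noise. Let $\mathbf N(t)$ be the vector of low-fidelity counts at clock $t$.

The learner is given one of the following certificates, valid on every history.

**Assumption 3.1 (Cumulative certificate).** *For all $k$ and $t$,*
$$\Big|\sum_{s\le t:\,a_s=k}e_s\Big|\le U_k(\mathbf N(t)),$$
*where $U_k:[0,\infty)^K\to[0,\infty)$ is continuous, concave and nondecreasing in each coordinate.*

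This certificate is *arm-local* if $U_k(\mathbf N)=U(N_k)$, which is the selected-average bound used by TACC. It is *shared* if $U_k(\mathbf N)=U(N_1+\dots+N_K)$.

**Assumption 3.2 (Pooled certificate).** *For all $t$, $\sum_{s\le t}|e_s|\le U(t)$, where $U:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing.*

**Assumption 3.3 (Pointwise certificate).** *For all $t$, $|e_t|\le\beta(t)$, where $\beta:[1,\infty)\to[0,\infty)$ is nonincreasing.*

A pointwise certificate implies a pooled one by summation, and a pooled certificate implies a shared cumulative one.

Certificates may be conservative. For $\alpha\in[0,1]$, let $R_\alpha$ be the supremum of $\mathbb E[R]$, at the given $\mu$, over evaluators that satisfy $\alpha$ times the certificate. Thus $R_1$ is the worst-case regret, and $R_0$ is the regret when the evaluator happens to be exact. Throughout,
$$\sigma:=1+\alpha.$$
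A policy is *efficient* if $R_1=O(\Lambda^a)$ for every $\mu$ and every $a>0$.

*Remark 3.4 (Asymptotics).* We let $\Lambda\to\infty$ with $K,\mu,\kappa$ fixed. The certificate may be fixed or may vary arbitrarily with $\Lambda$. This covers persistent mismatch, as well as improvement slow enough to matter at the given budget.

## 4 ALGORITHM

### 4.1 Plans and regret values

Let $V=(V_k)$ be as in Assumption 3.1. A *plan for $V$ at level $x>0$* is a possibly empty list of distinct suboptimal arms $k_1,\dots,k_p$, with real lengths $n_i>0$, such that
$$\Delta_{k_i}\ \ge\ \frac{V_{k_i}(\mathbf N_i)}{n_i}+\sqrt{\frac{2x}{n_i}}\qquad(1\le i\le p).\tag{1}$$
Here $\mathbf N_i$ has entry $n_j$ at arm $k_j$ for $j\le i$, and zeros elsewhere. Listed arms are *screened* at low fidelity, one after another. The others are checked at high fidelity. Define
$$F_x(V):=\min_{\text{plans}}\Big\{\sum_{i=1}^p\Delta_{k_i}n_i+\sum_{k\ne k^\star\text{ unlisted}}\frac{2\kappa x}{\Delta_k}\Big\},\qquad F(V):=F_\ell(V).\tag{2}$$

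For a pointwise certificate, define
$$G(\beta):=\sum_{k\ne k^\star}\Delta_k\int_1^\Lambda c_k(\beta(t))\,\frac{dt}{t},\qquad c_k(b):=\min\Big\{\frac{2\kappa}{\Delta_k^2},\frac{2}{(\Delta_k-b)_+^2}\Big\},\tag{3}$$
with $2/0=\infty$. The number $c_k(b)$ is the price of one unit of evidence against arm $k$ when mismatch can hide an amount $b$ of its gap.

### 4.2 Scheduled verification

The policy guesses the best arm and computes a lower estimate $\theta$ of its mean, together with gap estimates $\hat\Delta_k$. It then tests the other arms.

A *test at level $x$ with length $n$ and correction $b$* makes $n$ fresh queries of one arm at one fidelity. It *passes* if their average is at most $\theta-b-\sqrt{2x/n}$. High-fidelity tests always use $b=0$ and $n=\lceil 2x/\hat\Delta_k^2\rceil$. To *fall back* is to spend the remaining budget on a fresh run of high-fidelity UCB.

**Algorithm 1: Scheduled Verification**

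**Input:** $\Lambda$, $\kappa$, a certificate, and $\alpha\in[0,1]$. Set $\varepsilon=\ell^{-1/4}$.

1. Query each arm $\lceil\ell^{3/4}\rceil$ times at high fidelity. Let $\hat\mu_k$ be the averages and $\hat k$ a maximizer, called the leader.
2. Query $\hat k$ another $\lceil\ell^2\rceil$ times at high fidelity. Let $\theta$ be the average of these new samples minus $\varepsilon$. For $k\ne\hat k$, set $\hat\Delta_k=\theta-\hat\mu_k-2\varepsilon$. Fall back unless all $\hat\Delta_k\in[\varepsilon,1]$.
3. **Under a cumulative certificate:**
   - Find a cheapest plan with integer lengths for $\sigma U$ at level $\ell$, using $\hat k$ and $\hat\Delta$ in place of $k^\star$ and $\Delta$.
   - Test its arms in order at low fidelity, with level $\ell$, length $n_i$ and correction $U_{k_i}(\mathbf N_i)/n_i$.
   - Test at high fidelity and level $\ell$ each non-leader that was unlisted or failed. Fall back if one of these tests fails.
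4. **Under a pointwise certificate:** set $m=\lceil\ell^{1/4}\rceil$ and $x=\ell/m$. For $j=0,\dots,m-1$:
   - Query $\hat k$ at low fidelity until the clock is at least $\Lambda^{j/m}$. Set $b=\beta(\Lambda^{j/m})$.
   - Test each $k\ne\hat k$ at level $x$. If $\hat\Delta_k-\sigma b\ge\hat\Delta_k/\sqrt\kappa$, use low fidelity, correction $b$ and length $\lceil2x/(\hat\Delta_k-\sigma b)^2\rceil$. Otherwise use high fidelity. Fall back if a test fails.
5. Spend the remaining budget on $\hat k$.

## 5 THEORETICAL RESULTS

**Theorem 5.1 (Regret of Scheduled Verification).** *Algorithm 1 with parameter $\alpha$ has $R_1=O(\ell)$, and*
$$R_\alpha\le\begin{cases}F(\sigma U)+O(\ell^{3/4})&\text{under Assumption 3.1},\\ G(\sigma\beta)+O(\ell^{3/4})&\text{under Assumption 3.3}.\end{cases}$$
*The implied constants depend only on $K,\mu,\kappa$.*

Under a common clock, the order in (2) is explicit, so only the set of screened arms remains to be chosen.

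**Proposition 5.2 (Worst arm first).** *For a shared cumulative certificate, some optimal plan lists its arms by nonincreasing gap and satisfies (1) with equality.*

**Lower bound.** The two regret values are optimal among all efficient policies, including those that adapt their order, revisit arms or mix fidelities.

**Theorem 5.3 (Matching lower bound).** *For every efficient policy, every $\mu$ and every $\alpha\in[0,1]$,*
$$R_\alpha\ge\begin{cases}F(\sigma U)-o(\ell)&\text{under Assumption 3.1},\\ G(\sigma\beta)-o(\ell)&\text{under Assumption 3.3}.\end{cases}$$

In the cumulative case, the hardest alternative depends on the policy's random query order. We show that polylogarithmically many evaluators cover all orders. We then linearize the resulting evidence constraints. A vertex of this linear program has just one nonzero variable per arm, and so yields a plan.

A pooled certificate lets the evaluator mislead the learner about any one arm, but not about many. With many arms, this removes the factor $\sigma=2$ from the worst case.

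**Theorem 5.4 (Pooled certificate).** *Under Assumption 3.2, every efficient policy has $R_1\ge R_0\ge F(U)-o(\ell)$, where $U$ is read as a shared cumulative certificate. Algorithm 1, run with that certificate, is efficient. With $\alpha=0$ it has $R_0\le F(U)+O(\ell^{3/4})$. With $\alpha=\sqrt{(\log K)/K}$ it has*
$$R_1\le\Big(1+C\sqrt{\tfrac{\log K}{K}}\Big)F(U)+O(\ell^{3/4}),$$
*where $C$ depends only on $\kappa$ and $\Delta_{\min}$.*

*Remark 5.5 (Comparison with existing bounds).* For $\beta\equiv b$, and for the arm-local certificate $U(n)=bn$, the optimal value is $\ell\sum_{k\ne k^\star}\Delta_kc_k(\sigma b)$. This is the constant in Proposition B.12 of Anonymous (2027) at offset $\alpha b$, and timing plays no role in it. The shared certificate $U(t)=bt$ behaves very differently (Section 6.2).

All proofs are in Appendix B.

## 6 WORKED INSTANCES

We evaluate (2) and (3) analytically. In Sections 6.1 and 6.2, all $d=K-1$ suboptimal arms have gap $\Delta$. Put $q=2\ell/\Delta^2$. Let $w$ be the optimal spending per suboptimal arm, that is, $F(\sigma U)/(d\Delta)$ or $G(\sigma\beta)/(d\Delta)$. A proxy known to be exact gives $w=q$, and ignoring the proxy gives $w=\kappa q$.

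### 6.1 Power-law improvement

Fix $0<r<1$. Let $\sigma U(t)=\Delta M^rt^{1-r}$ with $1\le M\le\Lambda$, and let $\beta=U'$. Thus $M$ is the number of queries for which one arm's gap can be hidden.

**Corollary 6.1.** *The following hold, with constants in $\asymp$ depending only on $r$.*

| Certificate | Spending per arm $w$ |
|---|---|
| Arm-local cumulative | $\asymp\min\{\kappa q,\ q+M\}$ |
| Shared cumulative | $\asymp\min\{\kappa q,\ q+d^{(1-r)/r}M\}$ |
| Pointwise | $q+2(\kappa-1)\Delta^{-2}\log M+O(1)$ |

Take $r=1/2$, $M=q$ and $d\ge\kappa$. Private evaluators give $w\asymp q$, whereas a shared one gives $w\asymp\kappa q$. By Theorem 5.4, this loss also occurs for an exact evaluator with a pooled certificate. Yet pooling permits *less* total error than private certificates do, since $U(\sum_kN_k)\le\sum_kU(N_k)$.

In the other direction, take $M=\ell^2$. Private evaluators are eventually useless, whereas a pointwise certificate gives $w\sim q$.

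### 6.2 Residual mismatch

Let the certificate be shared and cumulative, with $\sigma U(t)=\rho\Delta t$ and $0<\rho\le1/4$. It does not depend on $\Lambda$.

**Corollary 6.2.** *(i) The number $p$ of arms screened by an optimal plan satisfies*
$$\min\Big\{d,\Big\lfloor\frac{\log\kappa}{3\rho}\Big\rfloor\Big\}\le p\le1+\frac{1+\log\kappa}{\rho}.$$
*(ii) If $d=2/\rho$, then $w\le256q$. In contrast, suppose that an efficient policy's low-fidelity queries of suboptimal arms cycle round-robin through some subset, chosen in any way. Then $R_\alpha\ge(\tfrac12-o(1))\,\kappa q\,d\Delta$.*

For $\rho=1/4$, the successive lengths are about $1.78q$, $2.84q$, $4.31q$, $6.33q$, $9.11q$ and $12.91q$. At $\kappa=10$, the shared evaluator therefore screens only five arms, however many more there are. Private evaluators would screen every arm at cost $1.78q$.

### 6.3 Which arms receive trusted feedback

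Static multi-fidelity rules reserve trusted feedback for arms that are nearly optimal. Sharing can reverse this.

**Corollary 6.3.** *Let the certificate be shared and cumulative with $\sigma U(t)=\Delta t/8$, and let $\kappa>16$. Suppose that one suboptimal arm has gap $\Delta/2$, the others have gap $\Delta$, and $K$ is large enough. Then every optimal plan screens the runner-up and sends some worse arms to high fidelity.*

## 7 CONCLUSION

Under a shared cumulative certificate, it is optimal to keep the leader away from the evaluator and to screen a set of rivals one at a time, worst first. Under a pointwise certificate, it is optimal to train the evaluator on the leader and to spread exploration over logarithmic time.

The results are first-order statements for Gaussian noise. The policy is tuned to a chosen $\alpha$, although it stays efficient for every certified evaluator. Nonconcave certificates remain open, as does the exact worst-case constant for a pooled certificate at fixed $K$.

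## A NOTATION

| Symbol | Meaning |
|---|---|
| $\ell,\ \varepsilon,\ \sigma$ | $\log\Lambda,\ \ell^{-1/4},\ 1+\alpha$ |
| $F,\ G$ | Regret values (2) and (3) |
| $t_i$ | End time $n_1+\dots+n_i$ of block $i$ of a plan |
| $\omega$ | $\Delta_{\min}/\sqrt\kappa$ |
| $A$ | $2K/\omega^2$ |
| $\mathcal S$ | Event that at most $A\ell$ is spent on suboptimal arms |

## B PROOFS

Throughout, $\Lambda$ is sufficiently large.

### B.1 Structure of plans

Deleting a block preserves (1) for the other blocks, and it lowers the cost if the block is longer than $2\kappa x/\Delta_{k_i}^2$. Hence the minimum in (2) is attained, by compactness, and optimal plans satisfy
$$2x/\Delta_{k_i}^2\le n_i\le2\kappa x/\Delta_{k_i}^2.\tag{4}$$
The same holds for cheapest integer plans. Both $F$ and $G$ therefore lie between $\sum_{k\ne k^\star}2\ell/\Delta_k$ and $\kappa$ times this sum. In an optimal real plan every inequality (1) is tight, since otherwise its block could be shortened.

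Concavity and nonnegativity give $V_k(\lambda\mathbf N)\le\lambda V_k(\mathbf N)$ for $\lambda\ge1$. Multiplying all lengths by $\lambda$ shows that
$$F_{\lambda x}(V)\le\lambda F_x(V)\qquad(\lambda\ge1).\tag{5}$$

**Lemma B.1 (Creating slack).** *Let $1/\ell\le\delta\le\omega/4$. The lengths of an optimal plan at level $\ell$ can be increased to integers, each by a factor at most $1+13\delta/\omega$, so that (1) holds with slack $\delta$.*

*Proof.* Put $\lambda=(1-2\delta/\omega)^{-2}\le1+12\delta/\omega$ and $n_i'=\lceil\lambda n_i\rceil$. Since $n_i\ge\ell$, we have
$$\lambda n_i\le n_i'\le(\lambda+1/\ell)n_i\le(1+13\delta/\omega)n_i.$$
The first term on the right of (1) is at most $1$ and grows by a factor at most $1+1/\ell$. So it increases by at most $\delta$. The second term is at least $\omega$ by (4), so it decreases by at least $(1-\lambda^{-1/2})\omega=2\delta$. ∎

Let $a=(a_1,\dots,a_T)$ be a word in the suboptimal arms, with prefix count vectors $\mathbf N^a(t)$. Put $T_k=\{t:a_t=k\}$ and
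$$I_k(a):=\min\Big\{\frac12\sum_{t\in T_k}(\Delta_k-g_t)^2:\ 0\le g_t\le\Delta_k,\ \sum_{s\in T_k,\,s\le t}g_s\le V_k(\mathbf N^a(t))\ \text{ for all }t\in T_k\Big\}.$$
This is the evidence against arm $k$ that remains after the evaluator has hidden as much as it can.

**Lemma B.2 (One visit per arm suffices).** *Let $x>0$ and $H_k\ge0$. If $I_k(a)+H_k\Delta_k^2/2\ge x$ for every $k\ne k^\star$, then*
$$\sum_{k\ne k^\star}\Delta_k(|T_k|+\kappa H_k)\ge F_x(V).$$

*Proof.* Each $I_k(a)$ is a feasible convex quadratic program with linear constraints. Strong duality gives multipliers $y_t\ge0$ with
$$I_k(a)=\sum_{t\in T_k}\big[\psi_t-y_tV_k(\mathbf N^a(t))\big],$$
where, for $t\in T_k$,
$$\psi_t=\min_{0\le g\le\Delta_k}\big\{\tfrac12(\Delta_k-g)^2+Y_tg\big\},\qquad Y_t=\sum_{s\in T_k,\,s\ge t}y_s.$$

Now give position $t$ a real length $z_t\ge0$. Let $\mathbf N_t(z)$ be the vector of total lengths per arm among the first $t$ positions. The map $z\mapsto V_{a_t}(\mathbf N_t(z))$ is concave on the nonnegative orthant. It therefore has an affine majorant $v_t$ that touches it at the interior point $z=\mathbf 1$.

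Consider the linear program in $z,h\ge0$ that minimizes $\sum_t\Delta_{a_t}z_t+\kappa\sum_{k\ne k^\star}\Delta_kh_k$ subject to
$$\sum_{t\in T_k}\big[z_t\psi_t-y_tv_t(z)\big]+h_k\Delta_k^2/2\ge x\qquad(k\ne k^\star).\tag{6}$$
The point $(\mathbf 1,H)$ is feasible. Choose an optimal vertex $(z,h)$. There are only $K-1$ constraints besides nonnegativity, so the vertex has at most $K-1$ positive coordinates.

Since $v_t(z)\ge0$ and $x>0$, constraint $k$ forces one of $h_k$ and $(z_t)_{t\in T_k}$ to be positive. These $K-1$ groups of variables are disjoint. Each therefore contains exactly one positive coordinate.

If that coordinate is $h_k$, then $h_k\ge2x/\Delta_k^2$. If it is $z_t$, put $u=V_k(\mathbf N_t(z))$. Monotonicity gives $v_s(z)\ge u$ for $s\in T_k$ with $s\ge t$. Taking $g=\min\{\Delta_k,u/z_t\}$ in the definition of $\psi_t$, we obtain from (6)
$$x\le z_t\psi_t-Y_tu\le\frac{z_t}{2}\Big(\Delta_k-\frac{u}{z_t}\Big)_+^2.$$
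This is (1). The positive $z_t$, in order, thus form a plan at level $x$. Its cost is at most the value of the program, which is at most the objective at $(\mathbf 1,H)$. ∎

**Proof of Proposition 5.2.** Equality in (1) was shown above. For $y\ge0$, let $\phi_k(y)$ be the positive root $n$ of $\Delta_kn-\sqrt{2\ell n}=y$. It inverts an increasing convex function, so it is increasing and concave. Differentiation gives
$$(\log\phi_k)'(y)=\frac{1}{y+\sqrt{\ell\phi_k(y)/2}}.$$
Put $f_k=\phi_k\circ V$, which is positive, concave and nondecreasing. Then (1) reads $n_i\ge f_{k_i}(t_i)$. If $\Delta_k>\Delta_j$, then $f_k\le f_j$, and the displayed derivative shows that $f_k/f_j$ is nondecreasing.

Suppose that, in an optimal plan, such an arm $j$ immediately precedes $k$, whose block ends at $t$. Their lengths are $u=f_k(t)$ for $k$ and $n=f_j(t-u)$ for $j$. Put $v=f_j(t)\ge\max\{u,n\}$. Concavity and $n\le t-u$ give $v\le nt/(t-u)\le n+u\le t$. By concavity of $f_k$ and monotonicity of $f_k/f_j$,
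$$f_k(t)-f_k(t-v)\ge v\Big(1-\frac{f_k(t-u)}{f_k(t)}\Big)\ge v\Big(1-\frac{f_j(t-u)}{f_j(t)}\Big)=v-n.$$
Hence $u+n-v\ge f_k(t-v)>0$.

We may therefore place $k$ first with length $u+n-v$, followed by $j$ with length $v$. All other blocks keep their end times, and the cost changes by $(v-n)(\Delta_j-\Delta_k)\le0$. Repeated exchanges sort the plan. ∎

### B.2 Upper-bound proof

**Proof of Theorem 5.1.** Call a probability *negligible* if it is smaller than every fixed power of $1/\ell$.

*The pilot.* Let $\mathcal E$ be the event that all $K+1$ averages in Steps 1 and 2 are within $\varepsilon$ of their means. Its complement has the negligible probability at most $2(K+1)\exp(-\ell^{1/4}/2)$. On $\mathcal E$ we have $\hat k=k^\star$ and
$$\Delta_k-5\varepsilon\le\hat\Delta_k\le\theta-\mu_k-\varepsilon\le\Delta_k.\tag{7}$$
On this event Step 2 does not fall back, and the pilot has regret $O(\ell^{3/4})$.

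*The tests.* Every test satisfies $\hat\Delta_k\ge\sigma b+\sqrt{2x/n}$, and so $n\ge2x\ge\ell^{3/4}$. Given the past, its average noise is $\mathcal N(0,1/n)$.

The certificate bounds the absolute average mismatch of the test by $b$. In the cumulative case, this is because the test contains all low-fidelity queries of its arm so far. Two facts follow.

- **(a)** If $\mu_k\ge\theta$, the test passes with conditional probability at most $\exp(-x)$.
- **(b)** On $\mathcal E$, the test passes if its average mismatch is at most $\alpha b$ and its average noise is at most $\varepsilon$. Indeed, by (7), its average is then at most $\theta-\hat\Delta_k+\alpha b\le\theta-b-\sqrt{2x/n}$.

Let $\mathcal E'$ be the event that $\mathcal E$ holds and every test performed has average noise at most $\varepsilon$. There are $O(\ell^{1/4})$ tests, so its complement has negligible probability.

*A wrong leader.* We have $\Pr(\theta>\mu^\star)\le\exp(-\ell^{3/2}/2)\le1/\Lambda$. If $\theta\le\mu^\star$ and $\hat k\ne k^\star$, then (a) applies to every test of $k^\star$. In that case Step 5 is reached with probability at most $2/\Lambda$.

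Likewise, stage $j$ of Step 4 is then reached with probability at most $\Lambda^{-j/m}$, and it makes at most $\Lambda^{j/m}+1$ leader queries. Leader queries after the pilot therefore contribute $O(\ell^{1/4})$ expected regret.

*Efficiency.* The pilot and tests always cost $O(\ell^2)$, and on $\mathcal E$ their regret is $O(\ell)$. With horizon $n$ and 1-sub-Gaussian noise, UCB has expected regret at most $\sum_{k\ne k^\star}(3\Delta_k+16\log(n)/\Delta_k)$ (Lattimore & Szepesvári, 2020, Theorem 7.1). A fallback thus adds $O(\ell)$ in conditional expectation, and $R_1=O(\ell)$.

*The leading term.* Let the evaluator satisfy $\alpha$ times the certificate. By (b), all tests pass on $\mathcal E'$, so a fallback has negligible probability. It remains to bound the regret of the tests on $\mathcal E'$.

In the cumulative case, apply Lemma B.1 with $\delta=5\varepsilon$. By (7), the resulting integer plan is feasible for $\hat\Delta$. Also $\hat\Delta_k/\Delta_k=1+O(\varepsilon)$. The selected plan therefore incurs regret at most $(1+O(\varepsilon))F(\sigma U)+O(1)$.

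In the pointwise case, $1/c_k(b)=\frac12\max\{\Delta_k^2/\kappa,(\Delta_k-b)_+^2\}$ is bounded below and is 1-Lipschitz in the gap, uniformly in $b$. The test of arm $k$ at stage $j$ thus costs at most
$$x\,c_k(\sigma\beta(\Lambda^{j/m}))+O(x\varepsilon+1).$$
The main terms form a left Riemann sum, with mesh $x$, of the bounded nonincreasing function $u\mapsto c_k(\sigma\beta(\exp u))$ on $[0,\ell]$. This sum exceeds the integral by $O(x)$.

In both cases the total error is $O(\ell^{3/4})$. ∎

### B.3 Lower-bound constructions and proofs

Fix an efficient policy, $\zeta\in(0,1/2)$ and $0<\eta<\min\{1-\mu^\star,\zeta/(4A)\}$. Outside $\mathcal S$, the regret is at least $\Delta_{\min}A\ell$, which exceeds both $F$ and $G$.

For $k\ne k^\star$, a *$k$-alternative* raises $\mu_k$ to $\mu^\star+\eta$, keeps the other target means, and uses some certified evaluator. Let $P$ be the law of the run under $\mu$ with a certified evaluator, and let $P'$ be its law under a $k$-alternative.

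Consider the queries completed within total cost $\Lambda^s$. Let $W(s)$ be the cost of those made to arm $k$. Let $J(s)$ be half the sum, over all of them, of the squared differences between the conditional means under $P$ and $P'$.

**Lemma B.3 (Evidence is needed at every scale).** *For fixed $s\in(0,1]$, uniformly over the two evaluators,*
$$P\big(J(s)\le(s-\zeta)\ell,\ W(s)\le A\ell\big)\le2\Lambda^{-\zeta^2/16}.$$

*Proof.* Call the event $E$, and stop the run just before its cost would exceed $\Lambda^s$. Under $P'$, the regret on $E$ is at least $\eta(\Lambda^s-\kappa-A\ell)$. Efficiency and Markov's inequality give $P'(E)\le\Lambda^{-s+\zeta/4}$.

The log-likelihood ratio of the stopped run is $J(s)+Z$, where $Z$ is a sum of $P$-standard Gaussian noises with predictable coefficients. The variable $\exp(\lambda Z-\lambda^2J(s))$ has $P$-mean one. Taking $\lambda=\zeta/4$ and using $J(s)\le\ell$ on $E$ gives
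$$P(E,\ Z>\zeta\ell/2)\le\Lambda^{-\zeta^2/16}.$$
Changing measure gives $P(E,\ Z\le\zeta\ell/2)\le\Lambda^{s-\zeta/2}P'(E)\le\Lambda^{-\zeta/4}$. ∎

**Proof of Theorem 5.3, cumulative case.** Put $V=\sigma U$.

*The true evaluator.* For $k\ne k^\star$, set $D_k(0)=0$ and
$$D_k(t)=\min\big\{D_k(t-1)+\Delta_k\mathbf 1\{a_t=k\},\ V_k(\mathbf N(t))\big\}.$$
This process is nondecreasing and changes only when $k$ is queried. Let $e_t=(\alpha/\sigma)(D_k(t)-D_k(t-1))$ when $a_t=k$, and let $e_t=0$ when $a_t=k^\star$. The accumulated mismatch of arm $k$ is $(\alpha/\sigma)D_k\in[0,\alpha U_k]$, as required.

*The alternatives.* A *mask* for $k$ is a nondecreasing sequence $g$ of length $\lfloor A\ell\rfloor$ with values in $\eta\mathbb Z\cap[0,\Delta_k]$. There are at most $(A\ell+1)^{1+1/\eta}$ masks. Set $g_i=0$ for larger indices.

Each mask defines a $k$-alternative. At the $i$-th low-fidelity query of $k$, made at clock $t$, it subtracts
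$$\min\{g_i,\ V_k(\mathbf N(t))-Q(t-1)\}\tag{8}$$
from $e_t$, where $Q(t)$ is the total subtracted up to clock $t$. Other arms are unchanged.

Induction gives $0\le Q\le D_k$. The accumulated mismatch $(\alpha/\sigma)D_k-Q$ thus lies between $-D_k/\sigma\ge-U_k$ and $\alpha U_k$. So this evaluator is certified on every history.

*Covering all query orders.* There are polylogarithmically many masks. By Lemma B.3 and a union bound, with probability $1-o(1)$, either $\mathcal S$ fails or $J(1)>(1-\zeta)\ell$ for every $k$ and every mask.

Consider a run in $\mathcal S$, and let $a$ be its word of low-fidelity queries to suboptimal arms. Sort a minimizer of $I_k(a)$ in increasing order. This preserves the objective and raises no prefix sum. Round its entries down to multiples of $\eta$, and extend the result to a mask.

The actual counts dominate those of $a$, so along this run the minimum in (8) always equals $g_i$. Each low-fidelity mean difference is thus at most $2\eta$ more than the corresponding term $\Delta_k-g_t$ of the sorted minimizer. Each high-fidelity difference is $\Delta_k+\eta$. Since $(y+2\eta)^2/2\le y^2/2+4\eta$ on $[0,1]$, this mask has
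$$J(1)\le I_k(a)+H_k\Delta_k^2/2+4\eta A\ell.$$
Hence, with probability $1-o(1)$, either $\mathcal S$ fails or
$$I_k(a)+H_k\Delta_k^2/2\ge(1-2\zeta)\ell\qquad\text{for all }k\ne k^\star.\tag{9}$$
By Lemma B.2 and (5), either outcome gives $R\ge(1-2\zeta)F(V)$. Take expectations, use $F=O(\ell)$, and let $\zeta\downarrow0$. ∎

**Proof of Theorem 5.3, pointwise case.** Put $g_t=\min\{\sigma\beta(t),\Delta_{a_t}\}$. The true evaluator uses $e_t=\alpha g_t/\sigma$, which is at most $\alpha\beta(t)$. The $k$-alternative uses $-g_t/\sigma$ on arm $k$ and is otherwise the same, so it is certified.

The mean differences on arm $k$ are $\Delta_k+\eta$ at high fidelity and $(\Delta_k-\sigma\beta(t))_++\eta$ at low fidelity. Let $J_k^0(s)$ be $J(s)$ with these terms $\eta$ removed. On $\mathcal S$ we have $J(s)\le J_k^0(s)+\zeta\ell$.

Fix an integer $B$. By Lemma B.3, with probability $1-o(1)$, either $\mathcal S$ fails or
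$$J_k^0(j/B)\ge(j/B-2\zeta)\ell\qquad\text{for all }k\ne k^\star\text{ and }1\le j\le B.$$
Suppose the latter holds. Put $c_{k,j}=c_k(\sigma\beta(\Lambda^{j/B}))$ and $c_{k,B+1}=0$. These numbers are nonincreasing in $j$ and at most $A$.

A query completed within cost $\Lambda^{j/B}$ has clock at most $\Lambda^{j/B}$. Its cost is therefore at least $c_{k,j}$ times its contribution to $J_k^0$. Summation by parts yields
$$\begin{aligned}N_k+\kappa H_k&\ge\sum_{j=1}^B(c_{k,j}-c_{k,j+1})\,J_k^0(j/B)\\&\ge\frac{\ell}{B}\sum_{j=1}^Bc_{k,j}-2\zeta A\ell\\&\ge\int_1^\Lambda c_k(\sigma\beta(t))\,\frac{dt}{t}-\Big(\frac1B+2\zeta\Big)A\ell.\end{aligned}$$
Multiply by $\Delta_k$, sum over $k$ and take expectations. Then let $\zeta\downarrow0$ and $B\to\infty$. ∎

### B.4 The pooled certificate

**Proof of Theorem 5.4.** At $\alpha=0$, the true evaluator in the cumulative lower bound is exact. Each alternative errs on only one arm, with one sign, and by a total of $Q(t)\le U(t)$. All these evaluators satisfy Assumption 3.2, so the lower-bound proof applies unchanged. Efficiency and the bound on $R_0$ follow from Theorem 5.1.

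Now let $\alpha=\sqrt{(\log K)/K}$, take any evaluator satisfying Assumption 3.2, and work on $\mathcal E'$. By (b), all high-fidelity tests pass, so there is no fallback. Low-fidelity test $i$ can fail only if its total mismatch exceeds $\alpha U(t_i)$, which forces $U(t_i)>0$.

Suppose that $f\ge1$ tests fail. Let $u_1\le\dots\le u_f$ be the values of $U$ at their end times, and put $S_j=u_1+\dots+u_j$. The pooled certificate gives $\alpha S_j\le u_j$, so $S_{j-1}\le(1-\alpha)S_j$. Hence
$$u_1\le(1-\alpha)^{f-1}u_f/\alpha.$$
By (4) and (7), the ratio of any two end times is at most $2K/\omega^2=A$. Concavity then gives $u_f/u_1\le A$, and therefore
$$f\le1+\alpha^{-1}\log(A/\alpha).$$

Each failure adds regret at most $2\ell/\omega^2+O(\ell^{3/4})$, whereas $F(U)\ge2(K-1)\ell$. The accounting in Theorem 5.1 now gives
$$R_1\le F((1+\alpha)U)+\frac{1+\alpha^{-1}\log(A/\alpha)}{\omega^2(K-1)}\,F(U)+O(\ell^{3/4}).$$
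The fraction is at most $C'\alpha$, with $C'$ depending only on $\omega$.

If $\alpha\le\omega/4$, apply Lemma B.1 with $\delta=\alpha$. Slack $\alpha$ makes a plan for $U$ feasible for $(1+\alpha)U$, because the first term in (1) is at most $1$. So $F((1+\alpha)U)\le(1+13\alpha/\omega)F(U)$. If $\alpha>\omega/4$, then $F((1+\alpha)U)\le\kappa F(U)\le(4\kappa\alpha/\omega)F(U)$. ∎

### B.5 Worked instances

**Proof of Corollary 6.1.** For the shared certificate, (1) reads $n_i\ge M^rt_i^{1-r}+\sqrt{qn_i}$. Giving every arm the length $4q+2^{1/r}d^{(1-r)/r}M$ makes each term on the right at most $n_i/2$. Together with the empty plan, this proves the upper bound.

For the lower bound, $w\ge q$ always holds. If an optimal plan has $p<d/2$, then $w\ge\kappa q/2$. Otherwise, concavity gives $t_i^r-t_{i-1}^r\ge rt_i^{r-1}n_i\ge rM^r$, and so $w\ge t_p/d\ge M(rd/2)^{1/r}/d$.

The arm-local problem splits into copies of the case $d=1$.

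For the pointwise certificate, $\sigma\beta(t)=(1-r)\Delta(M/t)^r$. The price $c_k(\sigma\beta(t))$ equals $2\kappa/\Delta^2$ for $t\le(1-r)^{1/r}M$. For $t\ge M$ it equals $2/\Delta^2+O((M/t)^r)$, and in between it is bounded. Integrating against $dt/t$ gives the claim. ∎

**Proof of Corollary 6.2.** Equality in (1) reads $(1-\rho)n_i-\sqrt{qn_i}=\rho t_{i-1}$, which defines an increasing sequence. An optimal plan is an initial segment of this sequence. It includes every $i\le d$ with $n_i<\kappa q$ and no $i$ with $n_i>\kappa q$.

We have $n_i\ge q$ and $n_i\ge\rho t_i$, so $t_i\ge\exp(\rho)\,t_{i-1}$. Put $i_0=\lceil1/\rho\rceil$. For $i\ge i_0$ it follows that $n_i\ge\rho t_i\ge q\exp(\rho(i-i_0))$. This gives the upper bound in (i).

Next, $(n_i-q)/2\le n_i-\sqrt{qn_i}=\rho t_i$, so $n_i\le y_i:=q+2\rho t_i$. Then $(1-2\rho)y_i\le y_{i-1}$ with $y_0=q$, and
$$n_i\le(1-2\rho)^{-i}q\le16^{\rho i}q.$$
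Since $\log16<3$, this gives the lower bound in (i). It also gives $w\le256q$ when $d=2/\rho$.

Finally, consider a round-robin word. If its subset has fewer than $1/\rho=d/2$ arms, then at least $d/2$ arms have $I_k=0$. Otherwise, the $i$-th query of any arm occurs after position $(i-1)/\rho$. The choice $g=(0,\Delta,\Delta,\dots)$ is then feasible, so $I_k\le\Delta^2/2$ for every $k$.

In both cases (9) forces $H_k\ge(1-2\zeta)q-1$ for at least $d/2$ arms. Outside $\mathcal S$, the spending on suboptimal arms exceeds $A\ell=K\kappa q$. Take expectations and let $\zeta\downarrow0$. ∎

**Proof of Corollary 6.3.** Every block satisfies $n_i\ge t_i/8$, so the end times grow geometrically. By (4), the number of screened arms is then bounded in terms of $\kappa$ alone. For large $K$, some arms of gap $\Delta$ are therefore unlisted.

Suppose that the runner-up is also unlisted, and let the plan end at time $t$. By (1) and (4), $\Delta t/8\le2\kappa\ell/\Delta$. Append the runner-up with length $8\kappa\ell/\Delta^2$, which leaves the cost unchanged. The right side of (1) for this block is at most
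$$\frac\Delta4+\frac\Delta8+\frac{\Delta}{2\sqrt\kappa}<\frac\Delta2.$$
The block can therefore be shortened, contradicting optimality. ∎
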